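# Clients Versus Classes: A Statistical-Query Threshold for Federated Learning on Unlabeled and Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semi-supervised split federated learning, a server with few labels trains a top model on features from unlabeled clients. When clients differ only in their class proportions, these differences carry label information. Existing multiclass guarantees for extracting it assume at least as many clients as classes. We prove that this assumption is almost necessary for statistical-query (SQ) learners, which access client data through approximate averages such as gradients.

Consider $M$ classes, $N$ clients with known Dirichlet proportions of fixed concentration, and $d$ binary features separable by a linear top model with weights in $\{-1,0,1\}$. With high probability over the proportions, two clients suffice statistically, and $M$ clients suffice for subgradient descent without labels. However, if $N\le M-B\log^8M$ and $d\ge M^B$, every polynomially bounded SQ learner with $d^{1-\Omega(1)}$ labels has an instance on which it beats the best constant prediction by at most $M^{-2}$. Here $B$ depends only on the concentration and the learner's resource bounds. For every proportion matrix with balanced classes and $d\ge M^B$, the worst-case accuracy of such a learner is $O(N/M)$. Both lower bounds allow queries that compare a constant number of features across clients.

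## I. Introduction

Split Federated Learning (SFL) places a bottom model on the clients and a top model on the server [2]. Since clients can rarely annotate their data, Xu *et al.* [1] study SFL with a small labeled set on the server and unlabeled, non-IID data on the clients. Their system, SemiSFL, compares features from different clients on the server. It is evaluated under Dirichlet label skew, and its largest task has more classes (100) than devices (80).

Label skew can itself provide supervision, because the client that holds a sample says something about its class. If the $N\times M$ matrix of class proportions has rank $M$, inverting it turns client averages into supervised averages. Guarantees for learning from unlabeled mixtures assume this rank condition [5]–[8], which forces $N\ge M$.

For separable classes the condition is statistically unnecessary. Two generic clients give each class a different frequency ratio, and these ratios identify the classes. This leaves a basic question: *how many unlabeled clients does an efficient training method need?*

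The closest hardness result is due to Diakonikolas *et al.* [12], for multiclass linear classification with label noise. In our terms, their construction needs a class whose distribution over clients is a mixture of those of other classes. A Dirichlet partition with $\log^5M\le N\le M$ has no such class with high probability (Appendix C). Almost the whole range between $2$ and $M$ is therefore outside its scope.

We locate the threshold for SQ learners at $N=(1-o(1))M$. The main contributions, all for linearly separable binary features and dimension at least a large power of $M$, are as follows:

- We identify a property of the proportion matrix, called *resilience*, that implies SQ hardness. The bound holds with ternary weights, known proportions, server labels and cross-client queries (Theorem 1).
- We show that Dirichlet matrices remain resilient until $N$ is within $O(\log^8M)$ of $M$. Across this window, the worst-case accuracy achievable with few labels rises from essentially that of constant guessing to nearly one (Theorem 2).
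- We show that no choice of proportions with balanced classes avoids the barrier when $N=o(M)$ (Theorem 3).

## II. Background and Motivation

### A. Learning a Top Model from Unlabeled Clients

We fix the bottom model and identify a sample with its feature $x\in\{0,1\}^d$. Class $y\in[M]$, where $M\ge2$, has feature law $P_y$. Let $\Pi=(\pi_{iy})$ be an $N\times M$ row-stochastic matrix, and let $p$ be its average row.

The server has $n$ independent labeled samples, drawn as $y\sim p$ and $x\sim P_y$. The accuracy of a classifier $h$ is $\sum_yp_yP_y(h=y)$. The best constant prediction has accuracy $p_{\max}=\max_yp_y$.

**Assumption 1** (Label Skew). Client $i$ has feature law $P^{(i)}=\sum_y\pi_{iy}P_y$. The learner knows $\Pi$.

**Assumption 2** (Separability). Some $W\in\{-1,0,1\}^{M\times d}$ satisfies $\langle W_y-W_{y'},x\rangle\ge1$ for all $y'\ne y$ and all $x$ in the support of $P_y$.

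An *instance* is a tuple $(P_y)$ satisfying Assumption 2.

**Assumption 3** (Query Access [9], [11]). A query names clients $i_1,\dots,i_v$ and a function $\phi$ with values in $[-1,1]$. The answer is any number within $\tau$ of $\mathbb E\,\phi(x_1,\dots,x_v)$, where the $x_t\sim P^{(i_t)}$ are independent. We call $v$ the arity and $\tau$ the tolerance.

An SQ learner reads the labeled samples in full, makes at most $Q$ adaptive queries, and outputs any classifier. It may use randomness and unlimited computation. Expected gradients, class prototypes and pseudo-label frequencies require $v=1$. Pairwise contrastive losses across clients require $v=2$.

Logarithms are natural, and $\|\cdot\|$ denotes the total variation norm of a signed measure.

### B. Motivation for the Construction

Give every class a block of bits with a secret subset. In a sample of class $y$, let the secret bits have an even sum in block $y$ and an odd sum in all other blocks. Such parities are nearly invisible to averages.

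A low-degree polynomial can read a parity when the sum lies in a central window [15]. To make the classes linearly separable in monomial features, we therefore forbid a class whenever its sum leaves the window. This absence is visible to supervised averages, so it leaks the secret.

With fewer clients than classes, an absence can be masked. We reweight the other classes so that every client keeps the same total weight. If any $k$ absences can be masked, only $k+1$ simultaneous absences remain visible, and these are exponentially rare in $k$.

**Definition 1.** A matrix $\Gamma$ with $M$ columns is *$k$-resilient* if every $D\subseteq[M]$ with $|D|\le k$ admits a vector $\lambda^D$ such that
$$\Gamma\lambda^D=\Gamma\mathbf 1,\qquad \lambda^D_y=0\ \ (y\in D),\qquad |\lambda^D_y-1|\le\tfrac12\ \ (y\notin D).$$

## III. Instance Design

Fix an even $r\ge6$, an integer $w\ge r\log(8M)$, and set
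$$k=r^2,\qquad \ell=rw,\qquad \rho=e^{-w/r}\le\frac1{8M}.$$
Suppose $u\in[0,1]^M$ is such that $\Pi\,\mathrm{diag}(u)$ is $k$-resilient. Fix the vectors $\lambda^D$, with $\lambda^\emptyset=\mathbf 1$. For $|D|>k$, let $\lambda^D$ be the indicator of $[M]\setminus D$. The construction has four steps.

**(1) Window Functions.** For $\xi\in\mathbb Z$, let $\chi(\xi)=(-1)^\xi$ and
$$a(\xi)=\Pr\big(|\xi-\ell/2-S|\le2w\big),\qquad S+w\sim\mathrm{Bin}(2w,1/2).$$
Thus $a=1$ when $|\xi-\ell/2|\le w$, and $a=0$ when $|\xi-\ell/2|>3w$.

Call a frequency $\omega\in[-\pi,\pi]$ *high* if $|\omega|\ge\pi/2$, and *low* otherwise. Let $b$ be the low-frequency part of $a(1+\chi)$ in its Fourier integral on $\mathbb Z$. This function is real and close to $a$, but it can be slightly negative.

**(2) Blocks.** Let $\nu$ be uniform on $\Omega=\{0,1\}^{\ell\times2}$. A secret $s\in\{1,2\}^\ell$ defines the sum $\xi_s(z)=\sum_tz_{t,s_t}$. Evaluating $a,b,\chi$ at $\xi_s$, define the signed measures
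$$A^+=a(1+\chi)\nu,\qquad A^-=b(1-\chi)\nu,\qquad U=(1-b)(1-\chi)\nu.$$
Then $V=A^-+U$ is the uniform law on blocks with an odd sum.

**(3) Classes.** Take $M$ blocks with secrets $s_1,\dots,s_M$, and let a subscript indicate the block. On $\Omega^M$ define
$$H_y=\sum_{D\not\ni y}\lambda_y^D\;A_y^+\otimes\bigotimes_{j\in D}U_j\otimes\bigotimes_{j\notin D\cup\{y\}}A_j^-.\tag{1}$$
By Lemma 2, $H_y$ is nonnegative and its mass $m_y$ lies in $[1-2\rho,1+2\rho]$. The mass does not depend on the secrets, since every $\xi_s$ has the same law under $\nu$.

**(4) Copies and Anchors.** Take $J$ disjoint copies of $\Omega^M$, each with its own secrets, and add one anchor point $o_y$ per class. With $\theta=1/(1+2\rho)$, set
$$P_y=\frac{\theta u_y}{J}\sum_{c=1}^JH_y^{(c)}+(1-\theta u_ym_y)\,\delta_{o_y}.\tag{2}$$
The copies ensure that a small labeled set reveals few secrets. Lemma 3 embeds this space in $\{0,1\}^d$ so that Assumption 2 holds.

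## IV. Hardness Analysis

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $r,w,u$ be as in Section III, and let $d\ge F:=r^{C_0w}$. For every SQ learner with $n$ labels and $Q$ queries of arity $v$ and tolerance $\tau$, there are an instance and valid answers for which its expected accuracy is at most*
$$p_{\max}+\sum_yp_y(1-u_y)+7e^{-w/r}+\frac{2nF}{d}+\frac Q\tau(202w)^ve^{-rw/20}.\tag{3}$$

The proof is in Appendix A.

When $\Pi$ itself is resilient, we take $u=\mathbf 1$ and the second term vanishes. Fix such a $\Pi$ and $v$, and let $d\to\infty$ with $n\le\sqrt d$. Choosing $F\approx d^{1/4}$ shows that any constant advantage over guessing requires $Q/\tau\ge d^{\Omega(r/\log r)}$. The exponent thus grows without bound with the resilience.

## V. Evaluation on Client Partitions

For a constant $\kappa\ge2$, call an SQ learner *$\kappa$-bounded* if
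$$n\le d^{1-1/\kappa},\qquad Q\le d^\kappa,\qquad\tau\ge d^{-\kappa},\qquad v\le\kappa.$$

### A. Dirichlet Partitions

**Theorem 2.** *Fix $\alpha>0$ and $\kappa\ge2$, and draw the rows of $\Pi$ independently from $\mathrm{Dir}(\alpha,\dots,\alpha)$. There is $B=B(\alpha,\kappa)$ such that each of the following holds with probability at least $1-1/M$.*

*(a) If $N\ge2$, exhaustive search using $\mathrm{poly}(d,M,1/\epsilon)$ unlabeled samples and no labels has expected accuracy at least $1-\epsilon$ on every instance.*

*(b) If $N\ge M$, an SQ learner with no labels has accuracy at least $1-\epsilon$ on every instance. Its running time, query count and inverse tolerance are $\mathrm{poly}(d,N,1/\epsilon)$.*

*(c) If $N\le M-B\log^8M$, then for every $d\ge M^B$, every $\kappa$-bounded learner has expected accuracy at most $p_{\max}+M^{-2}$ for some instance and valid answers.*

Parts (a) and (b) follow from standard arguments, and part (c) is the main result. Together they show that, below the threshold, the unlabeled data determine the classifier but bounded SQ learners cannot recover it.

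### B. Arbitrary Partitions

**Theorem 3.** *For every $\kappa\ge2$ there is $B=B(\kappa)$ such that, for every $\Pi$ and every $d\ge M^B$, every $\kappa$-bounded learner has expected accuracy at most $BNp_{\max}$ for some instance and valid answers.*

For balanced classes the bound is $BN/M$. Constant accuracy then requires $\Omega(M)$ clients, however the proportions are designed. Both theorems are proved in Appendix B.

## VI. Related Work

### A. Semi-Supervised and Split Federated Learning

FedMatch [4] and SemiFL [3] train with a labeled server and unlabeled clients. SemiSFL [1] brings this setting to split models and bounds the gradient norm of its training objective. Our results instead concern the test accuracy attainable by any method in the query model.

### B. Learning from Unlabeled Mixtures

Lu *et al.* [5] recover a supervised model from unlabeled sets with known proportions. Roberts *et al.* [6], Katz-Samuels *et al.* [7] and Bonnet-Guerrini *et al.* [8] treat unknown proportions. All assume full column rank. Theorem 2 shows that, for Dirichlet partitions, SQ learners need nearly full rank even when the classes are identifiable without it.

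### C. Statistical-Query Lower Bounds

Hiding a low-degree polynomial classifier and then linearizing it is the method of [13], [14] for Massart noise. Diakonikolas *et al.* [12] extend it to multiclass label noise. Their bound is superpolynomial already for three classes, but it uses a noise matrix with one row in the convex hull of the others.

We also borrow the windowed parity polynomial from [15], the near-orthogonality argument from [16], and the use of coherence from sparse recovery [19]. The new ingredient is the masking construction (1), which needs no class to imitate a mixture of the others.

## VII. Conclusion

For linear top models under known Dirichlet label skew, bounded SQ learners need $(1-o(1))M$ unlabeled clients in the worst case, although two suffice statistically. The window $M-B\log^8M<N<M$ remains open.

The result is asymptotic and makes no prediction for the particular experiments in [1]. It also does not cover unrestricted processing of individual client features, such as a large memory queue. Since the instances are built from parities, we do not claim that they resist algebraic algorithms.

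## Appendix

### A. Proof of Theorem 1

Use (2) with $J=\lfloor d/F\rfloor\ge d/(2F)$ and independent uniform secrets. By Lemma 3 this is always an instance. It suffices to bound the accuracy averaged over the secrets.

*Step 1: Cancellation within a copy.* Let $\sigma_i=(\Pi u)_i\le1$ and
$$T_D=\bigotimes_{j\in D}U_j\otimes\bigotimes_{j\notin D}A_j^-.$$
Write $H_y=A_y^+\otimes Z_y$, where $\|Z_y\|\le2$ by Lemma 2. Since $\lambda^D_y=0$ for $y\in D$,
$$\sum_y\pi_{iy}u_y\,A_y^-\otimes Z_y=\sum_D\big(\Pi\,\mathrm{diag}(u)\lambda^D\big)_i\,T_D.$$
The coefficient of $T_D$ equals $\sigma_i$ for $|D|\le k$, and lies in $[0,\sigma_i]$ otherwise. Moreover, $\sum_DT_D=\bigotimes_jV_j$. Telescoping this product against $\nu^{\otimes M}$ gives
$$\sum_y\pi_{iy}u_yH_y-\sigma_i\nu^{\otimes M}=\sum_j\pi_{ij}u_j(A_j^+-A_j^-)\otimes Z_j+\sum_j(V_j-\nu)\otimes Z_j'+Z_0.\tag{4}$$
Neither $Z_j$ nor $Z_j'$ depends on $s_j$. We have $\|Z_j'\|\le1$, and $\|Z_0\|\le2\rho^{k+1}$ by Lemma 1(ii). The densities of $A^+-A^-$ and $V-\nu=-\chi\nu$ contain only high frequencies.

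*Step 2: One query.* Call a copy *touched* if it contains a labeled sample. Condition on the labeled samples, the learner's random bits, and the secrets of all touched copies. The other secrets remain independent and uniform, because the masses $m_y$ do not depend on the secrets.

Obtain a measure $R_i$ from $P^{(i)}$ by replacing $\sum_y\pi_{iy}u_yH_y^{(c)}$ with $\sigma_i\nu^{\otimes M}$ on every untouched copy. It is determined by the conditioning, and $\|R_i\|\le2$.

The *reference answer* to a query is the integral of $\phi$ against $\bigotimes_tR_{i_t}$. For a fixed query, its difference from the true mean telescopes into $v$ terms. Each has one factor $P^{(i)}-R_i$, and its other factors are client laws or reference measures.

Expand that factor by (4), with weight $\theta/J$ for each untouched copy. The remainders $Z_0$ contribute at most $2^{v-1}\cdot2\rho^{k+1}$.

Now consider a term attached to block $j$ of an untouched copy. Fix all secrets except the secret $s$ of that block. By Lemma 2, each of the other $v-1$ factors is a sum of:

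- a measure of norm at most $2$ that does not depend on $s$;
- at most one term $f\otimes Z$ for each $f\in\{A_j^+,A_j^-,U_j\}$, where $\|Z\|\le2$ and $Z$ does not depend on $s$.

Expand every density that depends on $s$ into characters $e^{\mathrm i\omega\xi_s}$, and integrate $\phi$ against the remaining measures. The result is a mixture of the expectations in Lemma 4.

By Lemma 1(iii), each of the other factors multiplies the total absolute weight of this mixture by at most $2+2(50w+2)\le101w$. The high-frequency factor contributes at most $20w\pi_{ij}$ in the first sum of (4), and at most $1$ in the second. Consequently,
$$\mathbb E\,|\text{true mean}-\text{reference answer}|\le v(101w)^{v-1}\delta\le(202w)^v\delta,\tag{5}$$
where
$$\delta=(20w+M)(3/4)^{\ell/2}+2\rho^{k+1}\le e^{-\ell/20}\le\rho.$$
These numerical bounds use $w\ge17$, $\ell\ge6w$, $M\le e^{\ell/36}/8$ and $\rho^k=e^{-\ell}$.

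*Step 3: The whole run.* Let the oracle return the reference answer whenever it is valid, and the true mean otherwise. Running the learner on reference answers alone produces queries and a classifier $h_0$ that are fixed by the conditioning. By (5) and Markov's inequality, the actual run differs from this run with probability at most $(Q/\tau)(202w)^v\delta$.

It remains to bound the accuracy of $h_0$. The touched copies have total mass at most $n/J$. The anchors have mass at most $\sum_yp_y(1-u_y)+4\rho$.

On an untouched copy, Lemma 2 puts $H_y$ within $2\rho$ of a product of measures $(1\pm\chi)\nu$. Telescoping and Lemma 4 give
$$\mathbb E\,H_y(h_0=y)\le\nu^{\otimes M}(h_0=y)+M(3/4)^{\ell/2}+2\rho.$$
Multiplying by $p_y$ and summing over $y$ gives at most $p_{\max}+3\rho$. Adding the contributions proves (3). ∎

### B. Proofs of Theorems 2 and 3

*Choice of parameters.* Choose an even $r\ge6$ with $r/\log r\ge80C_0\kappa(2\kappa+1)$, and set
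$$w=\left\lfloor\frac{\log d}{2\kappa C_0\log r}\right\rfloor.$$
If $d\ge M^B$ and $B$ is large in terms of $\kappa$, then $w\ge r\log(8M)$ and $w\ge\log d/(4\kappa C_0\log r)$. Hence $F\le d^{1/(2\kappa)}$ and $e^{-rw/20}\le d^{-2\kappa-1}$.

For a $\kappa$-bounded learner, the last three terms of (3) sum to at most
$$7d^{-1/(4\kappa C_0r\log r)}+2d^{-1/(2\kappa)}+(202w)^\kappa/d\le M^{-2},\tag{6}$$
after enlarging $B$. Note that $k=r^2$ depends only on $\kappa$.

*Theorem 2(c).* For large $B$, Lemma 6 shows that $\Pi$ is $k$-resilient with probability at least $1-1/M$. Apply (3) and (6) with $u=\mathbf 1$.

*Theorem 3.* We use the reweighting lemma of Cohen *et al.* [17]. For every $N\times M$ matrix $\Pi$ and $\zeta>0$, it gives $u\in[0,1]^M$ with two properties. At most $N/\zeta$ entries of $u$ differ from $1$. All diagonal entries of the orthogonal projector onto the row space of $\Pi\,\mathrm{diag}(u)$ are at most $\zeta$.

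Take $\zeta=1/(3k)$. The projector is positive semidefinite, so all its entries have absolute value at most $\zeta$. Lemma 5, applied to the complementary projector, shows that $\Pi\,\mathrm{diag}(u)$ is $k$-resilient. The accuracy is therefore at most
$$p_{\max}+3kNp_{\max}+M^{-2}\le(3k+2)Np_{\max}.$$

For the remaining parts, obtain $\Pi$ by normalizing the rows of a matrix $G$ with independent $\mathrm{Gamma}(\alpha,1)$ entries. Implicit constants depend on $\alpha$.

*Theorem 2(a).* The logarithm of a Gamma variable has bounded density and exponential tails. By a union bound, with probability at least $1-1/M$, all entries in the first two rows of $G$ lie between $M^{-O(1)}$ and $M^{O(1)}$, and the numbers $\log(G_{1y}/G_{2y})$ are $M^{-O(1)}$-separated. Then all $\pi_{1y}$, and all gaps between the numbers $t_y=\pi_{1y}/(\pi_{1y}+\pi_{2y})$, are at least $M^{-O(1)}$.

Draw $T$ samples, each from client 1 or client 2 with equal probability. A feature of class $y$ comes from client 1 with conditional probability $t_y$. Fit this indicator by $t_{h(x)}$, using least squares over the at most $3^{Md}$ ternary classifiers.

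Let $h^*$ be the true classifier. The excess squared loss is $\mathbb E(t_{h(x)}-t_{h^*(x)})^2$, and Hoeffding's inequality bounds its expectation by $O(\sqrt{Md/T})$. The lower bounds on the gaps and on $\pi_{1y}$ turn this into expected test error $M^{O(1)}\sqrt{d/T}$.

*Theorem 2(b).* Keep the first $M$ rows of $G$. A unit normal to any $M-1$ of them has a coordinate of magnitude at least $M^{-1/2}$. The remaining row is therefore within distance $t$ of their span with probability $O((t\sqrt M)^{\min(\alpha,1)})$.

The least singular value is at least the smallest of these distances divided by $\sqrt M$. A union bound, together with Markov's inequality for the row sums, shows that the first $M$ rows of $\Pi$ have an inverse of norm $M^{O(1)}$ with probability at least $1-1/M$.

This inverse converts answers about the $P^{(i)}$ into answers about the $P_y$, with polynomial loss in tolerance. We can thus estimate subgradients of the convex hinge risk
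$$\sum_yp_y\,\mathbb E_{x\sim P_y}\max_{y'}\big(\mathbb 1\{y'\ne y\}+\langle W_{y'}-W_y,x\rangle\big).$$
This risk bounds the error, is $\sqrt{2d}$-Lipschitz, and has minimum zero on $[-1,1]^{M\times d}$. Run projected subgradient descent with coordinatewise error $\epsilon/(4Md)$, as in [10]. The errors add at most $\epsilon/2$ to the average regret, so the average iterate has risk at most $\epsilon$ after polynomially many steps. ∎

### C. Key Lemmas

If $f(\xi)=\int e^{\mathrm i\omega\xi}\,d\mu(\omega)$ on $\mathbb Z$, we call $\|\mu\|$ the *Fourier norm* of $f$.

**Lemma 1.**

*(i) $|b-a|\le2^{1-w}$ everywhere.*

*(ii) Both $\|U\|$ and $\|A^+-(1+\chi)\nu\|$ are at most $\rho/M$. For products $T_D$ over at most $M$ blocks, $\sum_{|D|\ge t}\|T_D\|\le2\rho^t$.*

*(iii) The Fourier norms of the densities of $A^+,A^-,U$ sum to at most $50w+2$. The density of $A^+-A^-$ has only high frequencies and Fourier norm at most $10w$.*

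*Proof:* The function $a$ is an interval indicator convolved with a binomial kernel. At high frequencies,
$$|\hat a(\omega)|\le\frac{\cos^{2w}(\omega/2)}{|\sin(\omega/2)|}\le\sqrt2\,2^{-w}.$$
These frequencies fill half the circle, so the high-frequency part satisfies $|a^{\rm hi}|\le2^{-w}$. Multiplication by $\chi$ exchanges low and high frequencies. Thus $b=a-(1-\chi)a^{\rm hi}$, which proves (i).

Hoeffding's inequality gives $\mathbb E_\nu(1-a)\le2e^{-2w^2/\ell}=2\rho^2$. Since $2^{-w}\le\rho^2$, both norms in (ii) are at most $8\rho^2\le\rho/M$. Hence $\|A^-\|\le1+\rho/M$, and the sum is at most $e^\rho\sum_{j\ge t}\rho^j\le2\rho^t$.

For (iii), put $g=a(1+\chi)$. Then $|\hat g|\le2(4w+1)\le10w$, so the three densities have Fourier norms at most $10w$, $20w$ and $20w+2$. The density of $A^+-A^-$ is $(g-b)+\chi b$. Both summands have only high frequencies, and their Fourier norms add up to that of $g$. ∎

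**Lemma 2.** *The measure $H_y$ is nonnegative, and*
$$\Big\|H_y-\big((1+\chi)\nu\big)_y\otimes\bigotimes_{j\ne y}V_j\Big\|\le2\rho.$$
*Moreover, $H_y=A_y^+\otimes Z_y$, and for each $j\ne y$ we have $H_y=A_j^-\otimes Z+U_j\otimes Z'$. Each of $Z_y,Z,Z'$ has norm at most $2$ and does not depend on the secret of the factored block.*

*Proof:* Write $b_j,\chi_j$ for the values on block $j$. The density of $Z_y$ is
$$\prod_{j\ne y}(1-\chi_j)\sum_{D\not\ni y}\lambda_y^Dc_D,\qquad c_D=\prod_{j\in D}(1-b_j)\prod_{j\notin D\cup\{y\}}b_j.$$
We have $\sum_Dc_D=1$. By Lemma 1(i), $\sum_D|c_D|\le(1+2^{2-w})^M\le2$. Since $|\lambda_y^D-1|\le1/2$, the sum $\sum_D\lambda_y^Dc_D$ lies in $[0,2]$. Thus $Z_y$ is nonnegative with mass at most $2$.

For $Z$ and $Z'$, split (1) according to whether $j\in D$. The same calculation without block $j$ applies, and $\|A^+\|\le1$.

Finally, replacing every $\lambda_y^D$ in (1) by $1$ gives $A_y^+\otimes\bigotimes_{j\ne y}V_j$. As $\lambda^\emptyset=\mathbf 1$, Lemma 1(ii) bounds the change by $\rho$. Replacing $A^+$ by $(1+\chi)\nu$ costs at most another $\rho/M$. ∎

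**Lemma 3.** *For an absolute constant $C_0$ and any $d\ge Jr^{C_0w}$, there is a feature map into $\{0,1\}^d$, independent of the secrets, under which (2) satisfies Assumption 2.*

*Proof:* Let $e_0,e_0+2,\dots,e_0+2(h-1)$ be the odd integers in the window $|\xi-\ell/2|\le3w$. They lie in $[0,\ell]$, and $3w\le h\le3w+1$. Define
$$f(\xi)=\frac{2^h}{h!}\prod_{j=0}^{h-1}(\xi-e_0-2j),\qquad q(\xi)=f(\xi)^2\big(9w^2+1-(\xi-\ell/2)^2\big).$$
For integer $\xi$, the value $f(\xi)$ is the coefficient of $t^h$ in $(1+4t)^{(\xi-e_0)/2}$. It is an integer, because $\sqrt{1+4t}$ has integer coefficients and constant term $1$.

Hence $q\ge1$ at even points of the window, and $q\le0$ at all odd integers. On the support of $H_y$, the score $q(\xi_{s_j})$ is therefore at least $1$ for $j=y$ and at most $0$ for $j\ne y$.

On $[0,\ell]$ we have $|f|\le(2e\ell/h)^h$, so $|q|\le r^{O(w)}$. Newton's formula gives
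$$q(\xi)=\sum_j\Delta^jq(0)\binom\xi j,$$
and $\binom{\xi_s}{j}$ is the sum of all degree-$j$ multilinear monomials in the secret bits. Thus $q(\xi_s)$ has degree at most $6w+4$ and integer coefficients of size $r^{O(w)}$. The number of multilinear monomials of at most this degree in $2\ell$ bits is also $r^{O(w)}$.

For each copy and block, use these monomials, multiplied by the indicator of the copy, as features. Repeat each feature $r^{O(w)}$ times, so that ternary weights can realize any of the coefficients. Add one indicator for each anchor, with weight $1$ for its own class. Since $M\le e^w$, the total number of features is at most $Jr^{C_0w}$. Pad with zeros. ∎

**Lemma 4.** *Let $\phi:\Omega^t\to[-1,1]$, and suppose at least one of $\omega_1,\dots,\omega_t$ is high. For a uniform secret $s$,*
$$\mathbb E_s\left|\mathbb E_{z\sim\nu^{\otimes t}}\,\phi(z)\,e^{\mathrm i\sum_j\omega_j\xi_s(z_j)}\right|\le(3/4)^{\ell/2}.$$

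*Proof:* Let $\psi_s$ denote the exponential. If $s$ and $s'$ differ in $h$ positions, then
$$\langle\psi_s,\psi_{s'}\rangle=\prod_j\cos^{2h}(\omega_j/2)\in[0,2^{-h}].$$
The Gram matrix has row sums, and hence operator norm, at most $(3/2)^\ell$. Therefore $\sum_s|\langle\phi,\psi_s\rangle|^2\le(3/2)^\ell$. Divide by $2^\ell$ and apply Cauchy–Schwarz. ∎

**Lemma 5.** *If $\Gamma(I+E)=0$ for a matrix $E$ whose entries have absolute value at most $1/(3k)$, then $\Gamma$ is $k$-resilient.*

*Proof:* For $|D|\le k$, let $x=(I+E_{DD})^{-1}\mathbf 1$. The Neumann series gives $\|x\|_\infty\le3/2$. Extend $x$ by zeros and set $\lambda^D=\mathbf 1-(I+E)x$. This vector vanishes on $D$, is within $1/2$ of $1$ elsewhere, and satisfies $\Gamma\lambda^D=\Gamma\mathbf 1$. ∎

**Lemma 6.** *There is $c_\alpha>0$ such that, for $N<M$, a Dirichlet matrix $\Pi$ is $k$-resilient for all $k\le c_\alpha\sqrt{M-N}/\log^4M$, with probability at least $1-1/M$.*

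*Proof:* Put $K=M-N$ and $L=\log M$. Resilience survives the deletion of rows. By appending independent rows and adjusting $c_\alpha$, we may assume $K\le M/2$. We may also assume that $M$ is large and $L^4/\sqrt K$ is small, since otherwise the claim concerns only $k=0$. We work with the Gamma matrix $G$, which has the same kernel as $\Pi$.

*Concentration.* We use the sub-exponential Hanson–Wright inequality [18]. If $\bar g$ has independent centered $\mathrm{Gamma}(\alpha,1)$ entries and $A$ is a fixed symmetric matrix, then for $t\ge1$,
$$\Pr\big(|\bar g^\top A\bar g-\alpha\operatorname{tr}A|>C_\alpha t^2\|A\|_F\big)\le2e^{-t}.\tag{7}$$
Take $t=7L$. Applied to block matrices, (7) also bounds bilinear forms in two independent vectors. Applied to $A=xx^\top$, it gives $|\langle x,\bar g\rangle|=O(L\|x\|_2)$.

Now let $A$ be positive semidefinite, with $\|A\|_F\le\Phi$ and $\mathbf 1^\top A\mathbf 1=O(L^2\Phi)$. Then $\|A\mathbf 1\|_2=O(L\Phi)$. For independent uncentered Gamma vectors $g_1,g_2$, expanding around their mean $\alpha\mathbf 1$ yields
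$$g_i^\top Ag_j=\alpha\operatorname{tr}(A)\,\mathbb 1\{i=j\}+O(L^2\Phi),\qquad i,j\in\{1,2\},\tag{8}$$
with probability $1-O(M^{-7})$. We use these estimates $O(M^4)$ times, so their total failure probability is at most $1/M$.

*Rows.* Fix a pair $D$ of columns and delete it to obtain $G'$. Let $C=(G'G'^\top)^{-1}$, which exists almost surely. For a pair $S$ of rows, let $A$ be the projector onto the orthogonal complement of the other rows of $G'$. It has rank $K$ and is independent of the rows $G'_S$.

The average of the other rows is killed by $A$. Each of its coordinates is $\alpha+O(L/\sqrt M)$, so $\mathbf 1^\top A\mathbf 1=O(L^2)$. The Schur complement formula and (8), with $\Phi=\sqrt K$, give
$$C_{SS}=(G'_SAG_S'^\top)^{-1}=\frac{I+O(\eta)}{\alpha K},\qquad\eta=\frac{L^2}{\sqrt K}.$$
This holds for all pairs $S$. Since $\eta\ge N^{-1/2}$, we obtain
$$\alpha\operatorname{tr}C=\frac NK(1+O(\eta)),\qquad\|C\|_F=O(N\eta/K).$$

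*Columns.* The average column $g_0$ of $G'$ satisfies $g_0^\top Cg_0\le1/(M-2)$, because $G'^\top CG'$ is a projector. Also $\|g_0-\alpha\mathbf 1\|_2=O(L)$. Thus $C$ satisfies the conditions for (8), with $\Phi$ a constant multiple of $N\eta/K$. It is independent of the deleted columns $G_D$.

Let $\mathcal P$ be the projector onto $\ker G$. The Woodbury identity and (8) give
$$\mathcal P_{DD}=(I+G_D^\top CG_D)^{-1}=\frac KM\big(I+O(L^2\eta)\big).$$
This holds for every pair $D$. Hence $(M/K)\mathcal P=I+E$, with all entries of $E$ of size $O(L^4/\sqrt K)$. Lemma 5 completes the proof. ∎

**Remark.** Inequality (7) also justifies the comparison with [12] in Section I. For $N\le M$, with high probability all columns $g_y$ of $G$ satisfy
$$\big\langle g_y-(\alpha+\tfrac12)\mathbf 1,\;g_{y'}\big\rangle=\alpha N\big(\mathbb 1\{y=y'\}-\tfrac12\big)+O(L^2\sqrt N).$$
If $N\ge L^5$ and $M$ is large, this is positive for $y'=y$ and negative otherwise. Thus no column of $G$, and hence none of $\Pi$, is a nonnegative combination of the others.
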